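# The Price of the Minimum: Adaptive Micro-batch Clipping Converges at Rate $T^{-b/B}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive micro-batch clipping splits a mini-batch of size $B$ into $m=B/b$ micro-batches and shortens each micro-batch gradient to the length of the shortest one. The method has been interpreted as data pruning, but its analysis omits this threshold. We ask how much data the minimum prunes when no example deserves to be pruned. On smooth convex interpolating problems, we determine the worst-case loss up to an absolute constant for all $b$, $B$ and $T$. It decays like $T^{-b/B}$, and no scale-free rule with the same protection against outliers has a better exponent. On smooth non-convex losses, the minimum costs a factor exponential in $m$, which yields a window of good micro-batch sizes. On Zipf-distributed domains, it adds exactly $m-1$ to the reciprocal of the scaling exponent. On a sufficiently large orthonormal dataset, it almost surely leaves exactly $m-1$ examples unfitted forever.

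## 1 Introduction

*Micro-batch clipping* bounds the average gradient of each small group of examples before the groups are combined [1]. Wang et al. [2] removed its hyper-parameter by taking the smallest micro-batch gradient norm as the bound. Wang [3] interprets this rule as adaptive data pruning: it suppresses *draggers*, examples whose gradients obstruct training. That paper reports gains on speech and vision, a preferred micro-batch size, and losses on the small tasks of a multi-task mixture.

The proof in [3] replaces the threshold by a constant and regards this as asymptotically harmless. Yet the minimum has a pruning effect of its own. One well-fitted micro-batch silences all the others, so a rare kind of example is learned only when it appears in *every* micro-batch at once. This suggests the question studied here:

> How much data does the minimum prune when there are no draggers?

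Table 1 summarizes the answer, and every entry has matching upper and lower bounds. In the convex case the answer is given by the expected minimum of $m$ binomial variables. The main step is a dimension-free inequality (Lemma 4.2): up to a factor of 8, no gradient distribution makes less progress than a single rare domain does.

**Table 1: Convergence with $m=B/b$ micro-batches.** The first three rows are worst-case.

| Setting | SGD ($m=1$) | Minimum rule | Theorem |
|---|---|---|---|
| Convex, interpolating: loss | $T^{-1}$ | $T^{-1/m}$ | 4.1(a) |
| Large condition number $\kappa$: steps | $\kappa$ | $\kappa^m/b^{m-1}$ | 4.1(b) |
| Non-convex: steps to gradient norm $\delta\ge10\sigma/\sqrt b$ | $\delta^{-2}$ | $\delta^{-2}e^{\Theta((m-1)\sigma^2/(b\delta^2))}$ | 4.4 |
| Zipf domains: loss | $T^{-\beta}$ | $T^{-\beta/(1+(m-1)\beta)}$ | 5.1 |
| Orthonormal data: examples never fitted | $0$ | $m-1$ | 5.2 |

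## 2 Background

### 2.1 Micro-batch and Adaptive Clipping

Clipping at a prescribed threshold is well understood. Koloskova et al. [4] give tight bounds on its bias, Lobanov and Koloskova [5] avoid the bias under strong growth, and Nobile and Grohs [6] obtain optimal rates for per-sample clipping.

Three works on data-dependent thresholds are closest to this one. Shulgin and Richtárik [7] show that clipping at a fixed quantile is biased. Zhao et al. [8] observe that an adaptive threshold can collapse to the level of a well-fitted majority and harm minorities. Allouah et al. [9] clip workers' gradients at an order statistic of their norms and prove robustness guarantees for full local gradients.

The harm to minorities is therefore known qualitatively. To our knowledge, no tight rate was known for the minimum rule. The slowdown found here is also distinct from bias, since it occurs when all examples share a minimizer.

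### 2.2 Data Pruning & Scaling Laws

Sorscher et al. [10] argue that good pruning can beat power-law scaling, an idea that motivates [3]. We test this for the minimum rule in a gradient-trained version of Hutter's Zipf model [11]. The baseline is SGD under interpolation, which converges at rate $1/T$ on convex losses and linearly on strongly convex ones [12].

## 3 Methodology: The Minimum Rule

Let $\operatorname{clip}_r$ be the Euclidean projection onto the ball of radius $r$ about zero. At each step, draw $B=mb$ examples, independently except in Section 5.2. Compute the micro-batch average gradients $\hat g_1,\dots,\hat g_m$ and set

$$
\rho=\min_j\|\hat g_j\|,\qquad A=\frac1m\sum_{j=1}^m\operatorname{clip}_\rho(\hat g_j),\qquad w_{t+1}=w_t-\eta A .
$$

This is Algorithm 1 of [3], with $\eta$ rescaled by $m$. For $m=1$ it is SGD. Since $\|A\|\le\rho$, even $m-1$ arbitrarily large inputs cannot make the step large.

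Put $\tau=\min_{j\ge2}\|\hat g_j\|$, with $\tau=\infty$ if $m=1$. Then $\tau$ is independent of $\hat g_1$, and $\operatorname{clip}_\rho(\hat g_1)=\operatorname{clip}_\tau(\hat g_1)$. By symmetry,

$$
\mathbb EA=\mathbb E\operatorname{clip}_\tau(\hat g_1).\tag{1}
$$

For independent $N_1,\dots,N_m\sim\mathrm{Bin}(b,p)$, define

$$
h(p)=\frac1b\,\mathbb E\min_jN_j,\qquad \pi(p)=1-(1-p)^b .
$$

The function $h$ is continuous, with $h(0)=0$ and $h(1)=1$.

**Lemma 3.1.**

(a) The ratio $h(p)/p$ is nondecreasing.

(b) $\pi(p)^m/b\le h(p)\le p\,\pi(p)^{m-1}$. In particular, $h(p)\sim b^{m-1}p^m$ as $p\to0$.

(c) Let $a_{ij}\in[0,1]$, $1\le i\le b$, be independent with mean $p$, and let $\phi$ be concave and nondecreasing. For any nonempty set of indices $j$,
$$\mathbb E\,\phi\Big(\min_j\sum_i a_{ij}\Big)\ge\mathbb E\,\phi\big(\min_jN_j\big).$$

*Proof.* For (a), retain each success independently with probability $q$. Concavity of the minimum gives $h(qp)\le qh(p)$. For (b), use $\mathbf 1\{N_j\ge1\ \forall j\}\le\min_jN_j\le N_1\mathbf 1\{N_j\ge1\ \forall j\ge2\}$. For (c), round each $a_{ij}$ independently to $\{0,1\}$ without bias, and apply Jensen's inequality to the concave function $\phi(\min_j\sum_i a_{ij})$. ∎

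## 4 Convergence Analysis

### 4.1 Assumptions

We use two alternative assumptions, and take $0<\eta\le1/L$ throughout.

**Assumption 4.1 (Interpolation).** The loss is $\mathcal L=\mathbb E_z\ell_z$, where each $\ell_z\ge0$ is convex and $L$-smooth. There is a point $w_*$ with $\ell_z(w_*)=0$ for all $z$ and $\|w_0-w_*\|\le D$.

**Assumption 4.2 (Bounded variance).** The loss $\mathcal L$ is $L$-smooth and $\mathcal L(w_0)-\inf\mathcal L\le\Delta$. Per-example gradients are unbiased with variance at most $\sigma^2$.

Suprema below range over all problems, in all dimensions, that satisfy the stated assumption.

### 4.2 Convergence Rate under Interpolation

For $\eta LT\ge1$, let $p_T$ be the unique solution of

$$\eta LT\,h(p_T)=1 .$$

Write $\bar w_T=\frac1T\sum_{t<T}w_t$.

**Theorem 4.1.** Under Assumption 4.1, the following hold for all $b$ and $m$.

(a) If $\eta LT\ge1$, then
$$\tfrac16LD^2p_T\le\sup\mathbb E\mathcal L(\bar w_T)\le9LD^2p_T .$$
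As $T\to\infty$, we have $p_T\sim\frac1b\big(\frac b{\eta LT}\big)^{b/B}$.

(b) Over problems in which $\mathcal L$ is also $(L/\kappa)$-strongly convex,
$$\big(1-\eta Lh(1/\kappa)\big)^{2T}\le\sup\frac{\mathbb E\|w_T-w_*\|^2}{D^2}\le\Big(1-\tfrac18\eta Lh(1/\kappa)\Big)^T .$$

The upper bounds rest on the following inequality, proved in Appendix A.

**Lemma 4.2.** Let $e$ be a unit vector. Let $v$ be a random vector with $\|v\|^2\le\langle v,e\rangle$ almost surely, and put $p=\mathbb E\langle v,e\rangle$. If the per-example gradients are independent copies of $v$, then
$$\mathbb E\langle A,e\rangle\ge h(p)/8 .$$

For comparison, if $v=e$ with probability $p$ and $v=0$ otherwise, then $\mathbb E\langle A,e\rangle=h(p)$.

*Proof of Theorem 4.1.* Let $R_t=\|w_t-w_*\|$. Co-coercivity gives $\|\nabla\ell_z(w)\|^2\le L\langle\nabla\ell_z(w),w-w_*\rangle$, and the same holds for micro-batch averages. Write $A=\frac1m\sum_j\theta_j\hat g_j$ with $\theta_j\in[0,1]$. Then
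$$\|A\|^2\le\frac1m\sum_j\theta_j\|\hat g_j\|^2\le L\langle A,w_t-w_*\rangle .$$
Since $\eta\le1/L$, every step satisfies
$$R_{t+1}^2\le R_t^2-\eta\langle A,w_t-w_*\rangle\le R_t^2.\tag{2}$$

*Upper bounds.* If $R_t=0$, the iterates stay at $w_*$. Otherwise apply Lemma 4.2 with $e=(w_t-w_*)/R_t$ and $v=\nabla\ell_z(w_t)/(LR_t)$. This gives
$$\mathbb E[R_{t+1}^2\mid w_t]\le R_t^2\Big(1-\tfrac18\eta Lh(u_t)\Big),\qquad u_t=\frac{\langle\nabla\mathcal L(w_t),w_t-w_*\rangle}{LR_t^2}.\tag{3}$$
Strong convexity gives $u_t\ge1/\kappa$, which proves the upper bound in (b).

For (a), convexity gives $\mathcal L(w_t)\le LR_t^2u_t$. By Lemma 3.1(a), every $u\in[0,1]$ satisfies
$$u\le p_T+p_T\frac{h(u)}{h(p_T)}=p_T\big(1+\eta LT\,h(u)\big).$$
Summing (3) gives $\eta L\sum_t\mathbb E[R_t^2h(u_t)]\le8D^2$. Therefore
$$\mathbb E\mathcal L(\bar w_T)\le\frac1T\sum_{t<T}\mathbb E\mathcal L(w_t)\le Lp_T(D^2+8D^2).$$

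*Lower bounds.* Work in one dimension with $w_0=D$. Let the loss be $Lw^2/2$ with probability $p$ and zero otherwise. Then $w_{t+1}=(1-\eta L\min_jN_j/b)\,w_t$, so
$$\mathbb Ew_t=D\big(1-\eta Lh(p)\big)^t .$$
Taking $p=1/\kappa$ and applying Jensen's inequality proves (b). Taking $p=p_T$ gives $\mathbb E\bar w_T=D(1-(1-1/T)^T)\ge0.63D$. Hence $\mathbb E\mathcal L(\bar w_T)\ge\frac12p_TL(0.63D)^2\ge LD^2p_T/6$. The asymptotic formula for $p_T$ follows from Lemma 3.1(b). ∎

Thus $p_T$ measures the share of the data that can go unlearned for $T$ steps. For $B=512$ and $T=20{,}000$, as in the speech experiment of [3], and for $\eta L=1$, its values are:

| $b$ | 1 | 4 | 512 |
|---|---|---|---|
| $p_T$ | $0.98$ | $0.50$ | $5\times10^{-5}$ |

Both lower bounds hold for *every* rule with $\|A\|\le\min_j\|\hat g_j\|$, because on the hard instance such a rule has $w_{t+1}\ge(1-\eta L\min_jN_j/b)w_t\ge0$. Among these rules, the minimum rule is therefore optimal up to an absolute constant.

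### 4.3 Convergence Rate of Other Scale-free Rules

Call an aggregation rule *$k$-protected*, for $1\le k\le m$, if it has two properties:

- Multiplying all inputs by $c>0$ multiplies the output by $c$.
- The output stays bounded when any $k-1$ inputs vary and the others are fixed.

The minimum rule is $m$-protected. Clipping at the $k$-th largest norm, as in [9], is $k$-protected. So is the coordinate-wise mean after trimming $k-1$ values from each side.

**Theorem 4.3.** Under Assumption 4.1, consider any optimizer that sees only $T$ outputs of a $k$-protected rule. Its output $\hat w$ satisfies
$$\sup\mathbb E\mathcal L(\hat w)\ge\frac{LD^2}{4B}(2T)^{-1/k}.$$
SGD with clipping at the $k$-th largest norm attains $\sup\mathbb E\mathcal L(\bar w_T)=O(T^{-1/k})$ for fixed $b$, $m$ and $\eta$.

*Proof.* If fewer than $k$ inputs are nonzero, the output must be zero. Otherwise scaling those inputs would make it unbounded.

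Let $w_0=0$ and $p=(2T)^{-1/k}/B$. Let the loss be $L(w-w_*)^2/2$ with probability $p$ and zero otherwise, where $w_*=\pm D$. A mini-batch contains at least $k$ nonzero losses with probability at most $(Bp)^k=1/(2T)$. So with probability at least $1/2$ the optimizer sees only zeros, and its output is the same for both signs. Averaged over the sign, its expected loss is at least $pLD^2/4$.

For the upper bound, (2) holds for any weights $\theta_j\in[0,1]$. At most $k-1$ inputs are shortened, so one of the first $k$ has weight one. In the notation of Lemma 4.2, $\langle A,e\rangle\ge\frac1m\min_{j\le k}\langle\hat g_j,e\rangle$. Lemma 3.1(c) gives $\mathbb E\langle A,e\rangle\ge h_k(p)/m$, where $h_k$ is $h$ with $k$ in place of $m$. Now repeat the proof of Theorem 4.1(a) with $h_k$ for $h$ and $m$ for $8$. ∎

The lower bound covers any learning-rate schedule, and also momentum or Adam applied after aggregation. It does not cover momentum kept on each worker before aggregation, as in [13].

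### 4.4 Convergence Rate on Non-convex Losses

Let $T_\delta$ be the first $t$ with $\|\nabla\mathcal L(w_t)\|\le\delta$, and put $s=\sigma/(\delta\sqrt b)$.

**Theorem 4.4.** Under Assumption 4.2, if $s\le1/10$ and $\Delta\ge4\delta^2/L$, then
$$\frac{\Delta}{12\eta\delta^2}\,e^{(m-1)s^2/9}\le\sup\mathbb ET_\delta\le\frac{12\Delta}{\eta\delta^2}\,e^{5(m-1)s^2}.$$
The lower bound holds even for convex losses with symmetric noise.

*Proof. Upper bound.* Consider a step before $T_\delta$, and divide all gradients by $\|\nabla\mathcal L(w_t)\|$. The mean gradient $g$ is now a unit vector, and $V=\hat g_1$ has $\mathbb E\|V-g\|^2\le s^2$. Put $\omega=\min(1,\tau)$. We claim that
$$\|\operatorname{clip}_\tau(V)-\omega g\|\le2\omega\|V-g\|.$$
For $\tau\ge1$ this follows because projections are nonexpansive, and for $\tau=0$ it is trivial. For $0<\tau<1$, the vector $u=\operatorname{clip}_\tau(V)/\tau$ is a nonnegative multiple of $V$ with norm between $\|V\|$ and $1$. Hence $\|u-V\|\le|1-\|V\||\le\|V-g\|$, which proves the claim.

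We also have $\|A\|\le\min(\tau,\|V\|)\le\omega(1+\|V-g\|)$. By (1) and independence,
$$\mathbb E\langle g,A\rangle\ge(1-2s)\,\mathbb E\omega,\qquad\mathbb E\|A\|^2\le(1+s)^2\,\mathbb E\omega .$$
By smoothness, the expected loss falls by at least $\eta\delta^2(0.8-0.605)\mathbb E\omega\ge\eta\delta^2\mathbb E\omega/6$. Chebyshev's inequality gives
$$\mathbb E\omega\ge\tfrac12(1-4s^2)^{m-1}\ge\tfrac12e^{-5(m-1)s^2}.$$
The total expected decrease before $T_\delta$ is at most $\Delta$, and the bound follows.

*Lower bound.* Take the Huber loss with $\mathcal L(0)=0$ and $\mathcal L'(w)=\operatorname{clip}_{2\delta}(Lw)$. Start at $w_0>0$ with $\mathcal L(w_0)=\Delta$. Before $T_\delta$, the iterates must travel at least $\Delta/(4\delta)$ to leave the linear region $w>2\delta/L$.

Let the per-example noise equal $\pm2b\delta$, each with probability $s^2/(8b)$, and zero otherwise. Its variance is $\sigma^2$. In the linear region, a micro-batch gradient vanishes if exactly one noise term is nonzero and that term is negative. This has probability at least $\frac{s^2}8(1-\frac{s^2}4)\ge s^2/9$. Hence
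$$\mathbb E|A|\le(1-s^2/9)^{m-1}\,\mathbb E|\hat g_1|\le3\delta e^{-(m-1)s^2/9}.$$
Wald's identity for the path length completes the proof. ∎

*Remark.* The bound in Theorem 4.2 of [3] does not depend on $B$, and it cannot be transferred to the algorithm with its threshold. Add orthogonal draggers to the example above and take $\sigma$ small and $T$ large, so that this bound is below $2\delta$. Each micro-batch gradient still vanishes with a fixed positive probability. As $B\to\infty$, the probability of moving at all in $T$ steps tends to zero.

Small micro-batches thus stall training, while large ones usually contain a dragger. To combine the two effects, flag each sampled example with probability $\epsilon$, independently of everything else. A micro-batch with a flagged example is *dirty*. Its gradient may be replaced by any vector that is at least as long, chosen with knowledge of the past and the current step. This includes adding an orthogonal dragger of any size.

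**Theorem 4.5.** Under Assumption 4.2 with this contamination, suppose that
$$10\sqrt B\,\sigma/\delta\le b\le1/(20\epsilon).$$
Then
$$\mathbb P(T_\delta>T)\le\frac{6\Delta}{\eta\delta^2T}+T(b\epsilon)^m .$$

*Proof.* With probability at least $1-T(b\epsilon)^m$, each of the first $T$ steps has a clean micro-batch. Condition on this event. The steps' samples remain independent, the original gradients $V_j$ keep their law, and the dirty fraction has mean at most $b\epsilon\le1/20$.

Normalize as in the previous proof and put $\xi=\max_j\|V_j-g\|$. Then $\mathbb E\xi^2\le ms^2\le0.01$. Replacement only lengthens gradients and one micro-batch is clean, so $|\rho-1|\le\xi$. Given the flags, a clean micro-batch satisfies
$$\mathbb E\langle g,\operatorname{clip}_\rho(V_j)\rangle\ge\mathbb E\rho-\mathbb E\big[\|V_j\|-\langle g,V_j\rangle\big]\ge0.9-(\sqrt{1+s^2}-1)\ge0.895 .$$
A dirty one contributes at least $-\mathbb E\rho\ge-1.1$. Hence $\mathbb E\langle g,A\rangle\ge0.795$ and $\mathbb E\|A\|^2\le1.21$. Each step before $T_\delta$ lowers the expected loss by at least $\eta\delta^2/6$. So $\mathbb E\min(T_\delta,T)\le6\Delta/(\eta\delta^2)$ under the conditioning, and Markov's inequality finishes the proof. ∎

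Both ends of this window reflect real failures. Below it, when $m\ge2$ and $s\le1/10$, Theorem 4.4 gives a slowdown exponential in $B\sigma^2/(b\delta)^2$. Above it, take $b\ge1/\epsilon$ and the noiseless Huber loss, and let dirty micro-batches reverse the gradient. A micro-batch is clean with probability less than $1/2$. The iterates then form a random walk that drifts uphill, and $T_\delta=\infty$ with positive probability.

## 5 Evaluation on Solvable Models

We now ask two questions about specific datasets, neither of which contains draggers.

### 5.1 Does the Minimum Change the Scaling Law?

**Setup.** Domain $i=1,2,\dots$ has frequency $q_i\propto i^{-\alpha}$, with $\alpha>1$, and loss $\ell_i(w)=\frac12(w_i-1)^2$. Training starts at $w_0=0$ with $0<\eta\le1$. Put $\beta=(\alpha-1)/\alpha$, the exponent of this model without pruning [11].

**Theorem 5.1.** With implied constants depending only on $\alpha,b,m,\eta$,
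$$\mathbb E\mathcal L(w_T)\asymp T^{-\beta/(1+(m-1)\beta)}.$$

*Proof.* The residuals $x_i=1-w_i$ lie in $[0,1]$ and never increase. Put
$$K=\lceil T^{1/(1+m(\alpha-1))}\rceil,\qquad Q=\sum_{i>K}q_i .$$
Then $Q\asymp K^{1-\alpha}\asymp(K/T)^{1/m}$, and this is the claimed order.

*Upper bound.* At time $t$, let $u_t=\sum_{i\le K}q_ix_i^2$, and suppose $u_t>0$. Let $X$ be the residual of a fresh example. Choose $y$ with $\mathbb P(X>y)\le u_t/2\le\mathbb P(X\ge y)$. Then
$$\sum_{i\le K,\ x_i\le y}q_ix_i^2\ge u_t/2 .$$
Consider the following three independent events:

- The first example of the first micro-batch is some $i\le K$ with $0<x_i\le y$.
- The rest of that micro-batch has residuals at most $y$. This has probability at least $2^{1-b}$.
- The first example of every other micro-batch has residual at least $y$. This has probability at least $(u_t/2)^{m-1}$.

When all three occur, $\|\hat g_1\|\le y$ and $\tau\ge y/b$. The first micro-batch then has weight at least $1/b$, and $x_i^2$ falls by at least $\eta x_i^2/(bB)$. So $\sum_{i\le K}x_i^2$ falls in expectation by at least $cu_t^m$, where $c=\eta2^{1-b-m}/(bB)$.

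This sum starts at $K$, and $u_t$ is nonincreasing, so $cT\,\mathbb Eu_T^m\le K$. By Jensen's inequality, $2\mathbb E\mathcal L(w_T)\le Q+(K/(cT))^{1/m}$.

*Lower bound.* Each clipped gradient has Euclidean norm $\rho$ and at most $b$ nonzero entries, all negative. Suppose some micro-batch contains only domains $i\le K$. Then the step raises $\sum_{i\le K}w_i$ by at least $\eta\rho/m$, and it raises $\|w\|_1$ by at most $\sqrt b\,\eta\rho$. Since $\sum_{i\le K}w_i\le K$, all such steps together add at most $m\sqrt bK$ to $\|w\|_1$.

A step is of the other kind with probability at most $(bQ)^m$, and it then adds at most $1$. Hence
$$\mathbb E\|w_T\|_1\le m\sqrt bK+T(bQ)^m\le CK$$
for a constant $C$. With $K'=\lceil2CK\rceil$, we get $\mathbb E\sum_{i\le K'}x_i\ge K'/2$. By Cauchy–Schwarz, $2\mathbb E\mathcal L(w_T)\ge q_{K'}K'/4\asymp K^{1-\alpha}$. ∎

The reciprocal exponent rises from $1/\beta$ to $1/\beta+m-1$. The domains differ only in frequency, so rarity alone suppresses them. This gives a possible mechanism for the multi-domain losses in [3] that requires no conflict between domains.

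### 5.2 How Many Examples Are Pruned for Good?

**Setup.** There are $n$ examples. Each mini-batch is an independent, uniformly random ordered list of $B$ distinct examples.

**Theorem 5.2.**

(a) Under Assumption 4.1, the $m$-th largest of the $n$ losses tends to zero almost surely.

(b) Let $m\ge2$, $n\ge B+m+1$ and $0<\eta\le1$. Take $\ell_i(w)=\frac12(w_i-y_i)^2$ with arbitrary labels $y_i\ne0$, and start at $w_0=0$. Almost surely, the iterates converge to a point at which **exactly $m-1$** losses are positive.

*Proof.* (a) Suppose $m$ examples have loss at least $\delta>0$. With probability at least $n^{-m}$, they fall in distinct micro-batches. By convexity, every $j$ then has $\langle\hat g_j,w_t-w_*\rangle\ge\delta/b$. The shortest gradient is unclipped, so (2) lowers $R_t^2$ by at least $\eta\delta/B$. The expected number of times at which $m$ losses are at least $\delta$ is therefore at most $n^mBD^2/(\eta\delta)$. This is finite for every $\delta>0$.

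(b) Put $x_i=|y_i-w_i|$ and $\gamma=\eta/B\le1/2$. A step with micro-batches $S_1,\dots,S_m$ acts by
$$x_{S_j}\leftarrow x_{S_j}-\gamma\operatorname{clip}_r(x_{S_j}),\qquad r=\min_j\|x_{S_j}\|.\tag{4}$$
The coordinates stay positive and never increase, so they converge. For a set $W$ of $m-1$ indices, define
$$G_W(x)=\min_{i\in W}x_i-\sum_{i\notin W}x_i .$$
In one step, each coordinate falls by at most $\gamma r$. Some micro-batch avoids $W$, and the sum of its coordinates falls by at least $\gamma r$. Hence $G_W$ never decreases. Once $G_W>0$, all $m-1$ coordinates in $W$ have positive limits, and by (a) no others do.

It remains to reach such a state. The next lemma is proved in Appendix B.

**Lemma 5.3.** There is $N=N(n,b,m,\eta)$ such that, from every positive $x$, some sequence of at most $N$ mini-batches makes $G_W>0$ for some $W$.

Each block of $N$ steps thus succeeds with conditional probability at least $n^{-BN}$, so success occurs almost surely. ∎

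For $b=1$, the map (4) is a damped, randomized relative of the fully subtractive algorithm. The quantity $G_W$ adapts the comparison of the largest coordinate with the sum of the others, which is used to show that this algorithm typically has a nonzero limit [14, 15].

## 6 Conclusion & Discussion

The minimum lets training withstand $m-1$ oversized micro-batch gradients, and in return it requires every micro-batch to supply a signal before the model moves. The same count $m-1$ is added to the reciprocal convergence exponent, is added to the reciprocal scaling exponent, and equals the number of examples left unfitted. Theorem 4.3 shows that for scale-free rules without memory this trade-off is unavoidable. Clipping at the $k$-th largest norm lets one choose its exponent independently of the number of cores.

**Limitations.** The lower bounds in Section 4 are worst-case, and problems with well-concentrated gradient norms can be much faster. Theorem 4.4 is tight only up to constants in the exponent. Theorems 5.1 and 5.2(b) use orthogonal features, and the latter does not say that the surviving residuals are large. We ran no experiments, and the results do not explain the generalization gains reported in [3].

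**Future Work.** We do not know whether the factor $8$ in Lemma 4.2 can be replaced by $1$. Lemma 3.1(c) shows that it can in one dimension. It would also be useful to know which correlated designs retain the exact count in Theorem 5.2(b).

## Appendix A: Proof for Lemma 4.2

The cases $m=1$ and $p=0$ are immediate, so assume $m\ge2$ and $p>0$. The hypothesis gives $\|v\|\le1$, $\langle v,e\rangle\in[0,1]$ and $\mathbb E\|v\|^2\le p$.

We work with the micro-batch sums $S_j=\sum_{i=1}^bv_{ij}$. Put
$$\lambda=bp,\qquad\Lambda=b\|\mathbb Ev\|\ge\lambda,\qquad\bar\lambda=\max(1,\lambda),\qquad M=\Lambda+\tfrac32,$$
$$\tau=\min_{j\ge2}\|S_j\|,\qquad\nu=\min_{j\ge2}N_j,\qquad\phi(x)=\frac x{x+M}.$$
By (1), the quantity to be bounded is
$$P:=b\,\mathbb E\langle A,e\rangle=\mathbb E\Big[\langle S_1,e\rangle\min\Big(1,\frac\tau{\|S_1\|}\Big)\Big],$$
where the integrand is zero if $S_1=0$. We must show that $P\ge bh(p)/8$.

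**Reduction to the threshold.** Let $S'=S_1-v_{11}$. Then $\mathbb E\|S'\|^2\le\lambda+\Lambda^2\le(\Lambda+\frac12)^2$. By symmetry and independence,
$$\mathbb E\big[\langle S_1,e\rangle\|S_1\|\big]\le b\,\mathbb E\big[\langle v_{11},e\rangle(1+\|S'\|)\big]\le\lambda M .$$
Reweight the law of $S_1$ by the density $\langle S_1,e\rangle/\lambda$. Under the new law, $\|S_1\|$ has mean at most $M$. For fixed $\tau>0$, we have $\min(1,\tau/x)\ge\tau/(\tau+x)$, and the right side is convex and decreasing in $x$. Jensen's inequality gives
$$P\ge\lambda\,\mathbb E\phi(\tau).\tag{5}$$

**Case 1: $\Lambda\le5\bar\lambda$.** Since $\|S_j\|\ge\sum_i\langle v_{ij},e\rangle$, Lemma 3.1(c) gives $\mathbb E\phi(\tau)\ge\mathbb E\phi(\nu)$. In this case $M\le6.5\bar\lambda$, so
$$\lambda\phi(\nu)\ge\frac{\lambda\min(\nu,\bar\lambda)}{7.5\,\bar\lambda}=\frac{\min(\nu,\lambda)}{7.5}.$$
For $\lambda<1$, the equality uses that $\nu$ is an integer. Jensen's inequality in $N_1$ gives $\mathbb E\min(\nu,\lambda)\ge\mathbb E\min(\nu,N_1)=bh(p)$. By (5), $P\ge bh(p)/7.5$.

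**Case 2: $\Lambda>5\bar\lambda$.** Now $25p^2<\|\mathbb Ev\|^2\le p$, so $p<1/25$. The variable $X=\langle v,\mathbb Ev\rangle/\|\mathbb Ev\|$ satisfies $|X|\le1$, $\mathbb EX=\Lambda/b$ and $\mathbb EX^2\le p$. Since $\exp(-x)\le1-x+x^2$ on $[-1,1]$, Chernoff's bound gives
$$\mathbb P\big(\|S_j\|\le\Lambda/2\big)\le\exp(-\Lambda/2+\lambda)\le\exp(-3bp/2)\le(1-p)^b .$$
The last step uses $p<1/25$. Hence $\mathbb P(\tau>\Lambda/2)\ge\pi(p)^{m-1}$. Also $\phi(\Lambda/2)=\Lambda/(3\Lambda+3)\ge1/4$, because $\Lambda>5$. By (5) and Lemma 3.1(b),
$$P\ge\lambda\,\pi(p)^{m-1}/4\ge bh(p)/4 .\qquad∎$$

## Appendix B: Proof for Lemma 5.3

The maps (4) are positively homogeneous and Lipschitz on the nonnegative orthant. Rescale so that the $(m+1)$-th largest coordinate equals $1$. Put $c=\gamma(1-\gamma)^{m-1}$, and fix $k\ge m$ with $n(1-\gamma)^k\le c^{n+1}/2$. A small $\zeta>0$ is chosen at the end.

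**Step 1: Create padding.** Let $I$ index the $B$ smallest coordinates. Since $n\ge B+m+1$, we can take $I$ disjoint from the $m+1$ largest, and its coordinates are at most $1$.

While $m$ coordinates in $I$ exceed $\zeta$, use $I$ as the mini-batch and place those coordinates in distinct micro-batches. Each such step lowers $\sum_{i\in I}x_i$ by at least $\gamma\zeta$. So after at most $B/(\gamma\zeta)$ steps, there is a set $Z\subset I$ of $B-m$ coordinates that are at most $\zeta$.

In Steps 2 and 3 we pretend that $x_Z=0$. Take any $m$ coordinates outside $Z$, place one in each micro-batch, and pad with $Z$. This *move* subtracts $\gamma$ times their minimum from each of them. Call the coordinates outside $Z$ *active*. The $(m+1)$-th largest active coordinate is still $1$.

**Step 2: Retire coordinates one at a time.** While more than $m+1$ coordinates are active, let $l$ be the smallest active one and let $J$ be any $m$ others. Write $a\le1$ for the current value of $x_l$. Make $k$ moves on $\{l\}\cup(J\setminus\{j\})$, with $j$ cycling through $J$.

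Coordinate $l$ remains the minimum in each move and ends at $(1-\gamma)^ka$. Each $j\in J$ sits out one of the first $m$ moves, and so avoids a decrement of at least $ca$. It loses at most $(1-c)a$, and therefore keeps at least a fraction $c$ of its value. Now retire $l$ from the active set.

After at most $n$ rounds, exactly $m+1$ coordinates are active. The smallest of them lies in $[c^n,1]$, and every retired coordinate is at most $(1-\gamma)^k$.

**Step 3: Open a gap.** Let $W$ index the $m-1$ largest active coordinates. Let $l'$ be the second smallest and $l$ the smallest. Make $k$ moves on $\{l,l'\}\cup(W\setminus\{j\})$, with $j$ cycling through $W$.

Coordinate $l'$ takes every decrement, while each $j\in W$ avoids one of size at least $c^{n+1}$. Afterwards $x_j-x_{l'}\ge c^{n+1}$ for all $j\in W$, and every coordinate outside $W\cup\{l'\}$ is at most $(1-\gamma)^k$. Hence
$$G_W\ge c^{n+1}-n(1-\gamma)^k\ge c^{n+1}/2 .$$

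**Step 4: Restore the padding.** Steps 2 and 3 use at most $(n+1)k$ moves, a number independent of $\zeta$. The true state after Step 1 is within $\zeta\sqrt B$ of the state with $x_Z=0$. By Lipschitz continuity, the same mini-batches give $G_W>0$ from the true state once $\zeta$ is small enough in terms of $n,b,m,\eta$. The total number of steps is at most $B/(\gamma\zeta)+(n+1)k$. ∎
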